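# How Much Can Joint Measurements Help in Learning Measurement Classes?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A quantum training sample collapses when it is measured. A learner can avoid the resulting cost by measuring many samples jointly, or by making one measurement of a sample serve many predictors. We prove that the first ability always implies a measure of the second.

Suppose that a class of two-outcome measurements can be agnostically learned, over all labeled states, from \(n\) jointly measured samples. Then any \(m\) of its predictors can be learned by empirical risk minimization (ERM) from \(O(m^{n/(n+1)}\log m)\) samples, all measured separately and in the same way. If the joint learner is proper and the features have dimension \(d\), then \(O(n\,d^{n/(n+1)}\log d)\) samples suffice for the whole class. These bounds hold at fixed accuracy and confidence, and the excess risk grows by a constant factor.

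If \(n\ge2\) samples suffice for proper learning at every accuracy with some positive probability, the exponent improves to \(1-1/n+o(1)\). This is optimal in both \(m\) and \(d\), even against adaptive learners. In finite dimension, for measurements on \(k\) samples at a time with \(\log_2(21n)\le k\le n\), the worst-case exponent of \(m\) is \(1-\Theta(k/n)\). Finally, for every \(k\), some class of sharp measurements on \(\ell_2\) is learnable with measurements on \(k+1\) samples and is not learnable with measurements on \(k\).

## I. INTRODUCTION

Classical ERM evaluates every predictor on every training sample. Heidari, Padakandla and Szpankowski [1] observed that this breaks down when features are quantum states and predictors are measurements. They asked whether a sample must then be spent on a single predictor. Their remedy was to partition the class into compatible subsets and to re-use samples within each subset.

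We now know that measurements acting jointly on many samples learn any \(m\) predictors from \(\mathrm{polylog}(m)\) samples [2], [3], [4]. Such measurements require the training set to be held in a quantum memory. Without this memory, estimating \(m\) observables in dimension \(d\) can take nearly \(\min(m,d)\) samples [5].

For the infinite classes that learning theory calls learnable, the required sample size does not grow with \(m\) or \(d\) at all. Must such a class permit the re-use of individual samples? How large can the advantage of joint measurements be? How much of it is recovered by measuring \(k\) samples at a time?

We answer these three questions. Unless stated otherwise, labels are binary and the loss is the 0-1 loss.

- **Learnability forces compatibility** (Thm. 1). Arbitrary \(m\) predictors become jointly measurable when their signal is attenuated by a factor \(\sqrt m\), and in general no less will do. Predictors from a class learnable with \(n\) samples need a factor of only \(O(\min(m,d)^{n/(2n+2)})\), up to a small bias. This yields a non-adaptive single-sample ERM rule (Cor. 1).
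- **Memory can be traded for samples in every finite-dimensional class** (Thm. 2). For \(\log_2(21n)\le k\le n\), about \(m^{1-k/(7n)}\) rounds of \(k\)-sample measurements suffice.
- **These power laws are the right ones** (Thm. 3). Classes built from random subspaces attain the limiting exponent \(1-1/n\) and the order \(k/n\). They also give a strict hierarchy of notions of learnability (Cor. 2).

The saving in the exponent matters when \(n\) is small compared with \(\log\min(m,d)\). This is the case for all large finite subclasses of a fixed learnable class in infinite dimension. Our results concern sample complexity, and we make no claim about running time.

The main idea is to run the joint learner on fictitious data. If some predictors are highly incompatible, duality provides labeled states on which no single measurement extracts much signal. We show that most of these states are controlled by one reference state. The learner succeeds on each of them, so it succeeds with noticeable probability when fed the reference state instead. Its outputs form a short list of predictors that serves many of the states at once. A short list cannot be very incompatible.

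We close with related work.

Magner and Padakandla [6] study an ERM rule based on approximately jointly measurable covers. Heidari and Szpankowski [7] obtain a single-sample bound in terms of the shadow norm [8], which is \(O(d\log m)\) for general predictors. Cor. 1 replaces \(d\) by a smaller power of \(d\) for every learnable class.

Das and Magner [9] show that non-adaptive single-sample rules can be suboptimal. They bound the loss by a polynomial in the sample complexity and a joint measurability covering number. Our upper bounds assume nothing about compatibility. Our lower bounds show that no single-sample rule, adaptive or not, learns every learnable class.

Tradeoffs and hierarchies in the number of jointly measured copies are known for particular estimation problems, notably for Pauli and Weyl observables [10], [11]. The statement of our main result is modeled on the optimal simulation of \(t\)-query quantum algorithms by \(N^{1-1/2t}\) classical queries [12], although the proof is unrelated. Using random subspaces to hide information from measurements goes back to locking [13]. Other borrowed tools are credited where they appear.

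### A. Preliminaries

The feature space \(\mathcal H\) is separable, of dimension \(d\le\infty\). We write \(\|\cdot\|\), \(\|\cdot\|_1\) and \(\|\cdot\|_2\) for the operator, trace and Hilbert–Schmidt norms. For probability mass functions we let
\[
H^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)} .
\]
The total variation distance satisfies \(\mathrm{TV}^2\le 1-(1-H^2)^2\).

The following three facts are used only in Sec. V.

**Fact 1** (Matrix Chernoff and Bernstein bounds [14]). Let \(0\le X_i\le I\) be independent random \(M\times M\) matrices.

- If \(\mu=\|\sum_i\mathbb E X_i\|\) and \(u\ge e\mu\), then \(\Pr[\|\sum_iX_i\|\ge u]\le M(e\mu/u)^u\).
- If \(a_i\in[-1,1]\) and \(v=\|\sum_ia_i^2\,\mathbb EX_i\|\), then \(\mathbb E\|\sum_ia_i(X_i-\mathbb EX_i)\|\le\sqrt{2v\ln (2M)}+\ln (2M)\).

**Fact 2** (Concentration [15]). Let \(F\) be a function of independent Haar unitaries in dimension \(d\). Suppose it is \(K\)-Lipschitz for the \(\ell_2\) sum of the Hilbert–Schmidt metrics. Then \(\Pr[F\ge\mathbb EF+u]\le e^{-c_0du^2/K^2}\), where \(c_0>0\) is absolute.

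**Fact 3** (Quantum union bound [16]). Consider projective tests, each with a designated outcome. Suppose that test \(t\), performed alone on a given state, misses its outcome with probability \(e_t\). Performed in sequence on that state, they all give their designated outcomes with probability at least \(1-4\sum_te_t\).

## II. MODEL FORMULATION AND PROBLEM STATEMENT

A *predictor* is a Hermitian operator \(A\) with \(\|A\|\le1\). It stands for the measurement \(\{(I\pm A)/2\}\) with outcomes \(\pm1\), and it is *sharp* if \(A^2=I\). A *class* \(\mathcal C\) is a set of predictors.

A training sample is described by a *labeled state*
\[
\omega=\rho_+\otimes|{+}\rangle\langle{+}|\;+\;\rho_-\otimes|{-}\rangle\langle{-}|,\qquad \rho_\pm\ge0,\quad\operatorname{tr}(\rho_++\rho_-)=1 ,
\]
where the second register holds the classical label. The risk of \(A\) is
\[
L_\omega(A)=\tfrac12\big(1-\operatorname{tr}A\Delta_\omega\big),\qquad\Delta_\omega:=\rho_+-\rho_- . \tag{1}
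\]
We call a predictor \(B\) *\(\epsilon\)-optimal* for \(\mathcal C\) if \(L_\omega(B)\le\inf_{A\in\mathcal C}L_\omega(A)+\epsilon\). Nothing is assumed about \(\omega\), so every labeled state is allowed.

**Defn 1.** An *\((n,\epsilon,\gamma)\)-learner* for \(\mathcal C\) is a POVM on \(n\) samples whose outcome is a predictor. For every \(\omega\), its outcome on \(\omega^{\otimes n}\) must be \(\epsilon\)-optimal with probability at least \(\gamma\). It is *proper* if its outcomes lie in \(\mathcal C\). The class has *degree at most \(n\)* if, for every \(\epsilon>0\), it has a proper \((n,\epsilon,\gamma)\)-learner with some \(\gamma>0\).

Agnostic PAC learning is the case \(\gamma=1-\delta\).

**Defn 2.** A *\(k\)-sample protocol* works in rounds. In each round it applies a POVM to at most \(k\) fresh samples and keeps only the classical outcome. The POVM may depend on earlier outcomes. A class is *\(k\)-learnable* if, for all \(\epsilon,\delta>0\), some such protocol with a bounded number of rounds returns an \(\epsilon\)-optimal predictor with probability at least \(1-\delta\) for every \(\omega\).

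The ERM algorithm of [1] is a non-adaptive 1-sample protocol. A class of degree at most \(n\) is \(n\)-learnable, by the usual validation argument.

**Lemma 1.** Given a \((k,\epsilon,\gamma)\)-learner, let \(T=\lceil\gamma^{-1}\ln(2/\delta)\rceil\). There is a \(k\)-sample protocol that returns an \((\epsilon+\epsilon')\)-optimal predictor with probability at least \(1-\delta\). It uses \(T\big(k+\lceil2\epsilon'^{-2}\ln(4T/\delta)\rceil\big)\) samples, and it is proper if the learner is.

*Proof.* Run the learner \(T\) times. Except with probability \(\delta/2\), one output is \(\epsilon\)-optimal. Estimate the risk of each output on fresh samples and keep the best. By Hoeffding's inequality, all estimates are within \(\epsilon'/2\) except with probability \(\delta/2\). ∎

**Ex. 1.** The following informal picture is made precise in Sec. V. Let \(P_1,\dots,P_m\) project onto random subspaces of dimension \(pd\), and let the predictors be \(2P_i-I\). On \(k\) samples there is room for about \(p^{-k}\) nearly orthogonal projectors \(P_i^{\otimes k}\). So one \(k\)-sample measurement can screen \(p^{-k}\) predictors. If \(p=m^{-1/n}\), then \(n\) samples screen the whole class, whereas \(k\)-sample protocols need \(m^{1-k/n}\) rounds.

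Our goal is to show that no class behaves essentially worse than Ex. 1.

## III. INCOMPATIBILITY AND ITS WITNESSES

### A. Compatibility up to Noise

**Defn 3.** Predictors \(A_1,\dots,A_m\) are *\((V,\eta)\)-compatible* if there is a POVM \(\{G_z:z\in\{\pm1\}^m\}\) on \(\mathcal H\) such that
\[
\Big\|\sqrt V\sum_zz_jG_z-A_j\Big\|\le\eta\qquad\text{for all }j .
\]

One measurement of one sample then estimates every \(\operatorname{tr}A_j\Delta_\omega\) with bias at most \(\eta\) and variance at most \(V\). Commuting predictors are \((1,0)\)-compatible. Any \(m\) predictors are \((m,0)\)-compatible, and for sharp anticommuting predictors this is best possible [17]. Thus \(m/V\) measures how often a sample is re-used.

For a tuple \(\boldsymbol\Delta=(\Delta_j)\) of Hermitian trace-class operators, define
\[
h(\boldsymbol\Delta)=\sup_{\{G_z\}}\sum_j\sum_z|\operatorname{tr}G_z\Delta_j| ,
\]
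where the supremum is over POVMs with finitely many outcomes. The value \(h\) does not increase when members are deleted, or when several members are replaced by their sum.

**Defn 4.** A finite tuple of nonzero operators is *normalized* if \(\sum_j\|\Delta_j\|_1=1\). A normalized tuple is an *\(\eta\)-witness* for \(\mathcal C\) if, for each \(j\), some \(A\in\mathcal C\) has \(\operatorname{tr}A\Delta_j\ge\eta\|\Delta_j\|_1\).

**Lemma 2.** Suppose that every \(\eta\)-witness with at most \(m\) members has \(h\ge V^{-1/2}\). Then any \(A_1,\dots,A_m\in\mathcal C\) are \((V,\eta)\)-compatible.

*Proof.* The tuples \((\sum_zz_jG_z)_j\) form a convex weak\*-compact set with support function \(h\). If the conclusion fails, the Hahn–Banach theorem gives \(\boldsymbol\Delta\) with
\[
\sum_j\big(\operatorname{tr}A_j\Delta_j-\eta\|\Delta_j\|_1\big)>\sqrt V\,h(\boldsymbol\Delta).
\]
Deleting the members whose term on the left is not positive preserves this inequality. After normalization the remaining members form an \(\eta\)-witness, and the left side is at most 1. Hence \(h<V^{-1/2}\), a contradiction. ∎

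### B. A Common Reference State

The next lemma says that a tuple which reveals little to every measurement is controlled by a single state. The operator \((\sum_j\Delta_j^2)^{1/2}\) in its proof is familiar from noncommutative Khintchine inequalities [18] and from the Holevo–Curlander bounds for state discrimination [19].

**Lemma 3.** Let \(\boldsymbol\Delta\) be normalized, with at most \(m\) members, and let \(D=\min(m,36d)\). There are a density operator \(\sigma\) and operators \(Y_j\) such that
\[
\Delta_j=Y_j\sigma^{1/2}\quad\text{and}\quad\sum_j\|Y_j\|_2\le\sqrt D\,h(\boldsymbol\Delta).
\]
In particular, \(D\,h(\boldsymbol\Delta)^2\ge1\).

*Proof.* Suppose first that \(D=m\). Put \(S=(\sum_j\Delta_j^2)^{1/2}\) and \(\tau=\operatorname{tr}S\). The polar decomposition of the column operator \((\Delta_j)_j\) gives \(\Delta_j=X_jS\), where \(\Pi=\sum_jX_j^\dagger X_j\) is the support projector of \(S\). We pad the tuple with zeros so that it has \(m\) members. For \(z\in\{\pm1\}^m\), let
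\[
G_z=2^{-m-1}\Big[\Big(I+\sum_jz_jX_j\Big)^{\!\dagger}\Big(I+\sum_jz_jX_j\Big)+I-\Pi\Big].
\]
These operators are positive and sum to \(I\). Moreover \(\sum_zz_jG_z=(X_j+X_j^\dagger)/2\). Therefore
\[
h(\boldsymbol\Delta)\ge\sum_j\operatorname{Re}\operatorname{tr}X_j^\dagger\Delta_j=\operatorname{tr}\Pi S=\tau .
\]
Take \(\sigma=S/\tau\) and \(Y_j=\sqrt\tau\,X_jS^{1/2}\). Then \(\sum_j\|Y_j\|_2^2=\tau^2\), and the Cauchy–Schwarz inequality gives the claim.

Now suppose that \(D=36d\). Take \(\sigma=I/d\) and \(Y_j=\sqrt d\,\Delta_j\). We use the fourth moment argument for the uniform POVM, as in [20].

Let \(g\) be a complex Gaussian vector with \(\mathbb E|g\rangle\langle g|=I\). Grouping the values of \(g\) by the signs of the numbers \(\langle g|\Delta_j|g\rangle\) gives a finite POVM. Hence \(h(\boldsymbol\Delta)\ge\sum_j\mathbb E|\langle g|\Delta_j|g\rangle|\).

The variable \(\xi=\langle g|\Delta_j|g\rangle-\operatorname{tr}\Delta_j\) is a linear combination of independent centered exponential variables. It satisfies \(\mathbb E\xi^2=\|\Delta_j\|_2^2\) and \(\mathbb E\xi^4\le9\|\Delta_j\|_2^4\). Hölder's inequality gives \(\mathbb E|\xi|\ge\|\Delta_j\|_2/3\). Since \(\mathbb E|\xi|\le2\,\mathbb E|\langle g|\Delta_j|g\rangle|\), we obtain \(\sum_j\|\Delta_j\|_2\le6h(\boldsymbol\Delta)\), as required.

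The last assertion follows from \(\|\Delta_j\|_1\le\|Y_j\|_2\). ∎

### C. A Learner Shortens Witnesses

**Lemma 4.** Let \(\mathcal C\) have an \((n,\epsilon,\gamma)\)-learner, and let \(\eta\ge\beta+2\epsilon\) with \(\beta>0\). Let \(\boldsymbol\Delta\) be an \(\eta\)-witness with at most \(m\) members. Write \(h=h(\boldsymbol\Delta)\) and \(D=\min(m,36d)\). Then there is a normalized tuple \(\boldsymbol\Delta'\) with at most
\[
K=\big\lceil\gamma^{-2}(8Dh^2)^n\big\rceil\le2\gamma^{-2}(8Dh^2)^n
\]
members such that \(h\ge\frac\beta4\,h(\boldsymbol\Delta')\). If the learner is proper, then \(\boldsymbol\Delta'\) is an \((\eta-2\epsilon)\)-witness.

*Proof.* Let \(w_j=\|\Delta_j\|_1\), and take \(\sigma\) and \(Y_j\) from Lemma 3. By Markov's inequality, the set
\[
J=\{j:\|Y_j\|_2\le2\sqrt D\,h\,w_j\}
\]
has total weight at least \(1/2\).

Fix \(j\in J\). Let \(\Pi_\pm\) be the spectral projectors of \(\Delta_j\) for its positive and negative eigenvalues. Let \(\omega_j\) be the labeled state with \(\rho_\pm=\pm\Pi_\pm\Delta_j/w_j\), so that \(\Delta_{\omega_j}=\Delta_j/w_j\). Let \(\omega_0\) be the labeled state with \(\rho_\pm=\sigma/2\). Then
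\[
\omega_j=Z_j\omega_0^{1/2},\qquad Z_j=\frac{\sqrt2}{w_j}\big(\Pi_+Y_j\oplus(-\Pi_-Y_j)\big),\qquad\|Z_j\|_2^2\le8Dh^2 .
\]

Say that a predictor \(B\) *serves* \(j\) if \(\operatorname{tr}B\Delta_j\ge(\eta-2\epsilon)w_j\). By (1), every predictor that is \(\epsilon\)-optimal for \(\omega_j\) serves \(j\). Let \(E_j\) be the effect of the event that the learner's output serves \(j\). Cauchy–Schwarz and \(E_j^2\le E_j\) give
\[
\gamma\le\operatorname{tr}E_j\omega_j^{\otimes n}\le\|Z_j\|_2^{\,n}\,\big\|(\omega_0^{1/2})^{\otimes n}E_j\big\|_2\le(8Dh^2)^{n/2}\big(\operatorname{tr}E_j\omega_0^{\otimes n}\big)^{1/2}.
\]
So a run of the learner on \(\omega_0^{\otimes n}\) serves \(j\) with probability at least \(1/K\).

Perform \(K\) independent runs on \(\omega_0^{\otimes n}\). Each \(j\in J\) is served by some output with probability at least \(1-1/e\). We may therefore fix outputs \(B_1,\dots,B_K\) that serve indices of total weight at least \(1/4\).

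Assign each served index to one output that serves it. Let \(\Gamma_u\) be the sum of the \(\Delta_j\) assigned to \(B_u\), and let \(v_u\) be the sum of their weights. Then
\[
\|\Gamma_u\|_1\ge\operatorname{tr}B_u\Gamma_u\ge(\eta-2\epsilon)v_u\ge(\eta-2\epsilon)\|\Gamma_u\|_1 .
\]
Hence \(\sum_u\|\Gamma_u\|_1\ge\beta/4\), while \(h(\boldsymbol\Gamma)\le h\). Normalizing the nonzero \(\Gamma_u\) gives \(\boldsymbol\Delta'\). If all \(B_u\) lie in \(\mathcal C\), the last display shows that \(\boldsymbol\Delta'\) is an \((\eta-2\epsilon)\)-witness. ∎

## IV. LEARNABLE CLASSES PERMIT SAMPLE RE-USE

### A. One Sample at a Time

Define the exponents
\[
a_\ell=\Big(1+\frac1n+\dots+\frac1{n^\ell}\Big)^{-1}.
\]
They satisfy \(a_1=n/(n+1)\), \(a_\ell=na_{\ell-1}/(1+na_{\ell-1})\), and \(1-1/n\le a_\ell\le1-1/n+n^{-\ell-1}\).

**Theorem 1.** Let \(\mathcal C\) have an \((n,\epsilon,\gamma)\)-learner. Let \(A_1,\dots,A_m\in\mathcal C\), \(D=\min(m,36d)\) and \(0<\beta\le1\). Then \(A_1,\dots,A_m\) are
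\[
\Big(\frac{256}{\beta^2\gamma^2}\,D^{a_\ell},\ \ \beta+2\ell\epsilon\Big)\text{-compatible}
\]
for \(\ell=1\). If the learner is proper and \(n\ge2\), the same holds for every \(\ell\ge1\).

*Proof.* Let \(b=32/(\beta\gamma)^2\). By Lemma 2 it suffices to show that every \((\beta+2\ell\epsilon)\)-witness with at most \(m\) members satisfies
\[
v:=h(\boldsymbol\Delta)^{-2}\le8b\,D^{a_\ell}.
\]
We prove this for all \(m\) by induction on \(\ell\).

Take \(\boldsymbol\Delta'\) and \(K\) from Lemma 4. Suppose we know that \(h(\boldsymbol\Delta')^{-2}\le cK^a\) for some \(0<a\le1\). Then
\[
v\le\frac{16}{\beta^2}\,cK^a\le bc\,(8D/v)^{na}.
\]
Solving for \(v\),
\[
v\le(bc)^\theta(8D)^{1-\theta},\qquad\theta=\frac1{1+na}. \tag{2}
\]

For \(\ell=1\), the last assertion of Lemma 3 allows \(c=a=1\). Then (2) gives \(v\le8bD^{n/(n+1)}\).

For \(\ell>1\), the tuple \(\boldsymbol\Delta'\) is a \((\beta+2(\ell-1)\epsilon)\)-witness. By induction we may take \(c=8b\) and \(a=a_{\ell-1}\). Since \(n\ge2\), we have \(na\ge1\) and so \(\theta\le1/2\). Then (2) gives \(v\le8b^{2\theta}D^{a_\ell}\le8bD^{a_\ell}\). ∎

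The POVM supplied by Thm. 1 can replace the compatible partition in the ERM rule of [1].

**Algorithm 1:** Single-Sample ERM

**Input:** Predictors \(A_1,\dots,A_m\), a POVM \(\{G_z\}\) as in Defn 3, and \(N\) samples with labels \(y_1,\dots,y_N\).

**Output:** One of the predictors.

1. Measure the feature of each sample \(t\) with \(\{G_z\}\), obtaining \(z^{(t)}\).
2. For each \(j\), compute \(\hat c_j=\frac{\sqrt V}N\sum_ty_tz^{(t)}_j\).
3. Return a predictor \(A_j\) with the largest \(\hat c_j\).

**Corollary 1.** Let \(\mathcal C\) have an \((n,\epsilon,\gamma)\)-learner with \(0<\epsilon\le1\), and let \(\ell\) be any value permitted by Thm. 1. Non-adaptive single-sample protocols achieve the following with probability at least \(1-\delta\).

(a) For any subclass with \(m\) members, excess risk \((2\ell+2)\epsilon\) from
\[
O\big(\gamma^{-2}\epsilon^{-4}\min(m,d)^{a_\ell}\log(2m/\delta)\big)\ \text{samples.}
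\]

(b) If \(d<\infty\) and the learner is proper, excess risk \((2\ell+3)\epsilon\) for the whole class from
\[
O\big(\gamma^{-2}\epsilon^{-4}\,d^{a_\ell}\,(n\log 2d+\log(2/\gamma\delta))\big)\ \text{samples.}
\]

*Proof.* (a) Apply Thm. 1 with \(\beta=\epsilon\), and run Algorithm 1 with \(N=\lceil2V\epsilon^{-2}\ln(4m/\delta)\rceil\). By Hoeffding's inequality, except with probability \(\delta/2\), every \(\hat c_j\) is within \((2\ell+2)\epsilon\) of \(\operatorname{tr}A_j\Delta_\omega\). Now use (1).

(b) Every labeled state is at most \(2d\) times the maximally mixed labeled state. When run on maximally mixed data, the learner therefore returns a predictor that is \(\epsilon\)-optimal for the true \(\omega\) with probability at least \(\gamma(2d)^{-n}\). Simulate \(m=\lceil\gamma^{-1}(2d)^n\ln(2/\delta)\rceil\) such runs, which needs no samples. Except with probability \(\delta/2\), one of the outputs is \(\epsilon\)-optimal. Apply (a) to the list of outputs. ∎

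**Remark 1.** Suppose that \(\mathcal C\) has degree at most \(n\), with \(n\ge2\). Given a target excess risk, we may choose \(\ell\) large and then \(\epsilon\) small. So the \(m\)-member subclasses of \(\mathcal C\) are learnable from \(m^{1-1/n+o(1)}\) separately measured samples, at any fixed accuracy and confidence.

### B. Several Samples at a Time

For \(k>1\) we use a second argument. Its conclusion concerns learning only, and it does not give a joint measurement of all the predictors.

**Theorem 2.** Let \(d<\infty\), let \(\mathcal C\) have an \((n,\epsilon,2/3)\)-learner, and let \(\mathcal C'\subseteq\mathcal C\) have \(m\) members. Let \(k\) and \(r\ge2\) be such that, when \(n\) balls are thrown independently and uniformly into \(r\) bins, no bin receives more than \(k\) balls with probability at least \(5/6\).

Then a \(k\)-sample protocol returns a \(2\epsilon\)-optimal predictor for \(\mathcal C'\), not necessarily a member of \(\mathcal C'\), with probability at least \(1-\delta\). It uses
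\[
O\Big(r\,m^{1-1/r}\log(2/\delta)\,\big(k+\epsilon^{-2}\log(rm/\delta)\big)\Big)\ \text{samples.}
\]
If \(\log_2(21n)\le k\le n\), one can take \(r=\lceil2en/k\rceil\le7n/k\).

*Proof.* Round the learner's outputs to a finite \(\epsilon\)-net of predictors that contains \(\mathcal C'\). Its accuracy becomes \(\epsilon_1=3\epsilon/2\). By Lemma 1 it suffices to construct a \((k,\epsilon_1,\gamma)\)-learner for \(\mathcal C'\) with
\[
\gamma=m^{1/r-1}/(2r).
\]
POVMs with outcomes in the net form a compact convex set, and the success probability on each \(\omega\) is affine in the POVM. By the minimax theorem and compactness, it suffices to achieve average success \(\gamma\) when \(\omega\) is drawn from a known, finitely supported prior.

Let \(j(\omega)\) index a best predictor of \(\mathcal C'\) for \(\omega\). Put
\[
w_j=\Pr[j(\omega)=j],\qquad\Omega_j=\mathbb E[\omega^{\otimes k}\mid j(\omega)=j].
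\]
Let \(p\) be the optimal probability of guessing \(j(\omega)\) from \(k\) samples. If \(p\ge m^{1/r-1}\), guessing is good enough. Assume the opposite. The dual program for minimum-error discrimination [21] gives a state \(\Sigma\) on \(k\) samples such that
\[
\Sigma\ge(w_j/p)\,\Omega_j\qquad\text{for all }j. \tag{3}
\]

Our learner forms \(r\) blocks of \(k\) samples. Block 1 is the real data, and each other block is prepared in the state \(\Sigma\). It fills each of the \(n\) inputs of the given learner with an unused sample from a uniformly chosen block. It gives up if a block is asked for more than \(k\) samples. Otherwise it returns the given learner's output.

To analyze it, fix \(j\) and consider an ideal experiment. Draw \(\omega_1,\dots,\omega_r\) independently from the prior conditioned on \(j(\omega)=j\), and let block \(a\) hold copies of \(\omega_a\). With unlimited blocks, the inputs would be independent copies of \(\frac1r\sum_a\omega_a\). So, with probability at least \(2/3-1/6=1/2\), no block overflows and the output \(B\) satisfies
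\[
\frac1r\sum_a\big(L_{\omega_a}(B)-L_{\omega_a}(A_j)\big)\le\epsilon_1 .
\]
In that event \(B\) is \(\epsilon_1\)-optimal for \(\mathcal C'\) under at least one \(\omega_a\). By symmetry, the experiment succeeds for \(\omega_1\) with probability at least \(1/(2r)\).

This probability is a positive linear function of the average state \(\Omega_j^{\otimes(r-1)}\) of blocks \(2,\dots,r\). By (3), replacing that state with \(\Sigma^{\otimes(r-1)}\) retains at least a fraction \((w_j/p)^{r-1}\) of it. The average success of our learner is therefore at least
\[
\frac1{2r}\sum_jw_j\Big(\frac{w_j}p\Big)^{r-1}\ge\frac{(mp)^{1-r}}{2r}\ge\frac{m^{1/r-1}}{2r}.
\]

Finally, let \(r=\lceil2en/k\rceil\). The overflow probability is at most
\[
r\Big(\frac{en}{r(k+1)}\Big)^{k+1}\le r\,2^{-k-1},
\]
which is at most \(1/6\) in the stated range of \(k\). ∎

**Remark 2.** The proof of Thm. 2 uses only that the risk is bounded and is linear in \(\omega\) and in the predictor. It applies to any finite label set and any loss with values in \([0,1]\).

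## V. THE POWER LAWS CANNOT BE IMPROVED

**Theorem 3.** Fix an integer \(n\ge2\) and a real \(0<s<1\). Let \(q\) be a sufficiently large integer, let \(m=\lfloor q^{n-s}\rfloor\), and let \(d\) be either \(q^n\) or \(q^{2n}\). There is a class \(\mathcal C_q\) of \(m+1\) sharp predictors on \(\mathbb C^d\) with the following properties.

(a) For every \(0<\epsilon<1\), it has a proper \(\big(n,\epsilon,s\epsilon^n/(6n^2)\big)\)-learner.

(b) If \(s=1/2\) and \(q\) is large in terms of \(\epsilon\), it has a proper \((N,\epsilon,2/3)\)-learner with \(N\le c(\epsilon)\,n\). Here \(c(\epsilon)\) depends only on \(\epsilon\).

(c) Every \(k\)-sample protocol that returns a \(\frac18\)-optimal predictor with probability at least \(2/3\) for all labeled states needs \(\Omega(q^{n-s-k}/\log q)\) rounds. The protocol may be adaptive and improper. This holds for \(k=1\) if \(d=q^n\), and for all \(k<n\) if \(d=q^{2n}\).

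Below, \(p=1/q\), and \(C\) denotes constants that depend only on \(n\) and \(s\). Let \(P_i=U_iPU_i^\dagger\) for \(i\le m\), where \(P\) is a projector of rank \(R=pd\) and the \(U_i\) are independent Haar unitaries.

Put \(W_k=\mathbb EP_i^{\otimes k}\). By Schur–Weyl duality and the hook-content formula, each eigenvalue of \(W_k\) is a product of \(k\) factors \((R+c)/(d+c)\) with \(|c|<k\). So for large \(q\) and \(k\le n\),
\[
\tfrac12p^kI\le W_k\le2p^kI . \tag{4}
\]

**Lemma 5.** With probability tending to 1 as \(q\to\infty\), the following hold.

(i) \(\sum_iP_i^{\otimes n}\le\Lambda I\), where \(\Lambda=3n^2/s\).

(ii) \(\|P_iP_j\|\le9\sqrt p\) for all \(i\ne j\).

(iii) For each \(k\) allowed in Thm. 3(c) and every unit vector \(v\in(\mathbb C^d)^{\otimes k}\),
\[
\sum_i\Big(\sqrt{\langle v|P_i^{\otimes k}|v\rangle}-\sqrt{\langle v|W_k|v\rangle}\Big)^2\le C\log q .
\]

*Proof.* (i) By (4), the mean of the sum has norm at most \(2q^{-s}\). Fact 1 bounds the failure probability by \(d^nq^{-s\Lambda}\le q^{-n^2}\).

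(ii) For fixed unit vectors \(x,y\) in the range of \(P\),
\[
\Pr\big[|\langle U_ix,U_jy\rangle|^2\ge20p\big]\le e^{-20p(d-1)}.
\]
The unit sphere of that range has a \(\frac14\)-net of size at most \(9^{2R}\). The norm \(\|P_iP_j\|\) is at most twice the largest overlap on this net. A union bound gives failure probability at most \(m^2\,9^{4R}e^{-20p(d-1)}\), which tends to 0.

(iii) First let \(d=q^n\) and \(k=1\). Put \(f(v)=\big(\sum_i(\|P_iv\|-\sqrt p)^2\big)^{1/2}\). Since \(\operatorname{Var}\|P_iv\|^2\le p/d\), we have \(\mathbb Ef(v)^2\le m/d\le1\). The function \(f\) is 1-Lipschitz in the unitaries and \(\sqrt m\)-Lipschitz in \(v\). The unit sphere has an \(m^{-1/2}\)-net of size at most \((3\sqrt m)^{2d}\). Fact 2, with deviation \(C\sqrt{\log q}\), and a union bound over the net prove the claim.

Now let \(d=q^{2n}\) and \(k<n\). For \(a\in[-1,1]^m\), put
\[
F_a=\Big\|\sum_ia_i(P_i^{\otimes k}-W_k)\Big\| .
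\]
Fact 1 and (4) give \(\mathbb EF_a\le C\big(\sqrt{p^k\log q}\,\|a\|_2+\log q\big)\). The function \(F_a\) is \(2k\|a\|_2\)-Lipschitz in the unitaries, and \(dp^k\ge qm\). By Fact 2, it exceeds its mean by more than \(\sqrt{p^k\log q}\,\|a\|_2\) with probability at most \(e^{-qm\log q/C}\).

Take a union bound over the \((2m+1)^m\) vectors \(a\) whose entries are multiples of \(1/m\). Rounding a general \(a\) toward zero changes \(F_a\) by at most 1. Hence, with probability tending to 1,
\[
F_a\le C\big(\sqrt{p^k\log q}\,\|a\|_2+\log q\big)\qquad\text{for all }a\in[-1,1]^m. \tag{5}
\]

Given \(v\), write \(x_i=\langle v|P_i^{\otimes k}|v\rangle\) and \(\mu=\langle v|W_k|v\rangle\). Set
\[
a_i=\frac{x_i-\mu}{x_i+\mu},\qquad Z=\sum_i\frac{(x_i-\mu)^2}{x_i+\mu}.
\]
Then \(Z\le F_a\) and \(\|a\|_2^2\le Z/\mu\le2Z/p^k\). So (5) gives \(Z\le C(\sqrt{Z\log q}+\log q)\), whence \(Z\le C\log q\). The sum in (iii) is at most \(Z\). ∎

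*Proof of Theorem 3.* Fix projectors satisfying Lemma 5, and let
\[
\mathcal C_q=\{-I\}\cup\{2P_i-I:i\le m\}.
\]
By (1),
\[
L_\omega(2P_i-I)=L_\omega(-I)-\operatorname{tr}P_i\Delta_\omega .
\]
Write \(x_i=\operatorname{tr}P_i(\rho_++\rho_-)\), so that \(x_i\ge\operatorname{tr}P_i\Delta_\omega\). Either \(-I\) is \(\epsilon\)-optimal, or there is an \(\epsilon\)-optimal predictor \(2P_{i^*}-I\) with \(x_{i^*}>\epsilon\).

**(a)** With probability \(1/2\), return \(-I\). Otherwise measure the \(n\) features with the effects \(P_i^{\otimes n}/\Lambda\), completed to a POVM using (i). On outcome \(i\) return \(2P_i-I\), and on the remaining outcome return \(-I\). In both cases above, the success probability is at least \(\epsilon^n/(2\Lambda)\).

**(b)** Suppose that \(i^*\) exists. Call \(i\) *light* if \(x_i\le\epsilon/(6e)\), and let \(J\) be the set of the other indices. Bounding the block Gram matrix \((P_iP_j)_{i,j\in J}\) by means of (ii) gives
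\[
|J|\,\frac{\epsilon}{6e}\le\Big\|\sum_{i\in J}P_i\Big\|\le1+9\sqrt p\,|J| .
\]
So \(|J|\le33/\epsilon\) for large \(q\).

Let \(u\ge n\) be an integer, and take \(N_0=\lceil2u/\epsilon\rceil\le3u/\epsilon\) samples. Test \(i\) is the two-outcome projective measurement that accepts if at least \(u\) of the features lie in the range of \(P_i\). Performed alone, test \(i^*\) rejects with probability at most \(e^{-u/4}\). A light test accepts with probability at most
\[
(3ex_i/\epsilon)^u\le2^{-u}(6ex_i/\epsilon)^n .
\]
By (i), \(\sum_ix_i^n\le\Lambda=6n^2\). So for some \(u=O(n\log(2/\epsilon))\), all these error probabilities sum to at most \(1/8\).

Keep each index independently with probability \(\epsilon/66\). Perform the kept tests in sequence on the same samples, and return the predictor of the first test that accepts (or \(-I\) if none does). With probability at least \(\epsilon/132\), the index \(i^*\) is the only member of \(J\) that is kept. In that case Fact 3 shows that its predictor is returned with probability at least \(1/2\).

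Mixing this procedure equally with the constant output \(-I\) gives a proper \((N_0,\epsilon,\epsilon/528)\)-learner. Use it with \(\epsilon/2\) in place of \(\epsilon\), and apply Lemma 1.

**(c)** Let \(\omega_i\) have \(\rho_+=P_i/(2R)\) and \(\rho_-=I/(2d)\). Then \(\operatorname{tr}(2P_i-I)\Delta_{\omega_i}=1-p\). For \(q\ge4\), every \(\frac18\)-optimal \(B\) therefore satisfies \(\operatorname{tr}B\Delta_{\omega_i}\ge1/2\). Call \(B\) *good for \(i\)* if this inequality holds.

We strengthen the protocol by handing it \((P_i/R)^{\otimes k}\) in each round. From this it can prepare \(k\) labeled samples by itself. We compare with a null experiment in which it receives \(W_k/R^k\) in each round.

Let \(\Gamma=Cq^k\log q\). For any POVM, the outcome distributions \(Q_i\) and \(Q_0\) in these experiments satisfy
\[
\sum_iH^2(Q_i,Q_0)\le\Gamma . \tag{6}
\]
Indeed, refining the POVM into rank-one effects only increases the left side. The traces of those effects add up to \(d^k=q^kR^k\), so (6) follows from (iii).

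Apply (6) to the measurement of one feature with a predictor \(B\). In the null experiment that feature is in the state \(I/d\). If \(B\) is good for \(i\), the total variation distance is at least \(1/2\), and so \(H^2\ge1/8\). Hence every \(B\) is good for at most \(8\Gamma\) indices.

Now consider a protocol with \(T\) rounds. Let \(\mathbb P_i\) and \(\mathbb P_0\) be the laws of its transcript. Let \(H^2_{i,t}\) be the squared Hellinger distance between the two laws of the outcome of round \(t\), given the past. Say that the transcript *stops* just before the first round in which the running sum of the \(H^2_{i,t}\) would exceed \(1/50\).

Let \(\mathbb P_i'\) follow \(\mathbb P_i\) until the transcript stops, and follow \(\mathbb P_0\) afterwards. By backward induction on the rounds, \(1-H^2(\mathbb P'_i,\mathbb P_0)\) is at least the infimum, over transcripts, of the product of the factors \(1-H^2_{i,t}\) before the stop. This infimum is at least \(49/50\), so \(\mathrm{TV}(\mathbb P_i',\mathbb P_0)\le1/5\). The laws \(\mathbb P_i\) and \(\mathbb P_i'\) agree on transcripts that never stop. Therefore
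\[
\begin{aligned}
\tfrac23\le\mathbb P_i[\text{good for }i]&\le\mathbb P'_i[\text{good for }i\text{, or stops}]\\
&\le\mathbb P_0[\text{good for }i]+50\,\mathbb E_0\sum_tH^2_{i,t}+\tfrac15 .
\end{aligned}
\]
Average over \(i\), and apply (6) to each history. This gives \(\frac23\le(8+50T)\Gamma/m+\frac15\). Since \(m/\Gamma\to\infty\), we conclude that \(T=\Omega(m/\Gamma)\). ∎

**Remark 3.** Take \(d=q^n\) and \(k=1\). The success probability in (a) does not depend on \(q\), and the lower bound in (c) is \(d^{\,1-(1+s)/n}/\log d\). Since \(m\le d\) and \(s\) can be arbitrarily small, the limiting exponent \(1-1/n\) in Thm. 1 and Cor. 1 is optimal in both \(m\) and \(d\).

Next take \(d=q^{2n}\) and \(s=1/2\), and fix \(\epsilon\le1/16\). By (b) and (c), a class that is PAC learnable from \(N\) samples can require \(m^{1-O(k/N)}\) rounds of \(k\)-sample measurements, with an implied constant depending on \(\epsilon\). Together with Thm. 2, this determines the worst-case exponent to be \(1-\Theta(k/N)\) for \(\log_2(21N)\le k\le N\).

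**Corollary 2.** For every \(k\ge1\), there is a countable class of sharp predictors on \(\ell_2\) that is \((k+1)\)-learnable by proper protocols and is not \(k\)-learnable by any protocols.

*Proof.* Take \(n=k+1\), \(s=1/2\) and \(d=q^{2n}\). Form the direct sum of the spaces \(\mathbb C^d\) over all large \(q\), and extend each projector by zero. Let the class consist of \(-I\) and all the operators \(2P-I\).

Projectors from different summands are orthogonal, so \(\sum_PP^{\otimes n}\le\Lambda I\) still holds. The proof of Thm. 3(a) shows that the class has degree at most \(n\). By Lemma 1 it is \(n\)-learnable by proper protocols.

A \(k\)-sample protocol for the class would learn every \(\mathcal C_q\). By Thm. 3(c) it would need \(\Omega(\sqrt q/\log q)\) rounds for all large \(q\), which is impossible. ∎

## REFERENCES

[1] M. Heidari, A. Padakandla and W. Szpankowski, "Towards a theory of learning measurement classes," preprint. See also "A theoretical framework for learning from quantum data," *Proc. IEEE ISIT*, 2021, arXiv:2107.06406.

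[2] C. Bădescu and R. O'Donnell, "Improved quantum data analysis," *Proc. STOC*, 2021.

[3] F. G. Jeronimo, Q. Huang and L. Liu, "Dimension-free polylogarithmic quantum shadow tomography," arXiv:2608.06345.

[4] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, "Pretty good shadow tomography," arXiv:2610.06781.

[5] S. Chen, J. Cotler, H.-Y. Huang and J. Li, "Exponential separations between learning with and without quantum memory," *Proc. FOCS*, 2021.

[6] A. Magner and A. Padakandla, "Fat shattering, joint measurability, and PAC learnability of POVM hypothesis classes," arXiv:2308.12304.

[7] M. Heidari and W. Szpankowski, "New bounds on quantum sample complexity of measurement classes," arXiv:2408.12683.

[8] H.-Y. Huang, R. Kueng and J. Preskill, "Predicting many properties of a quantum system from very few measurements," *Nature Physics*, vol. 16, 2020.

[9] A. P. Das and A. Magner, "Advantage of entangled learning rules in quantum measurement class learning," arXiv:2610.07328.

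[10] S. Chen, W. Gong and Q. Ye, "Optimal tradeoffs for estimating Pauli observables," arXiv:2404.19105.

[11] J. Nöller, V. T. Tran, M. Gachechiladze and R. Kueng, "An infinite hierarchy of multi-copy quantum learning tasks," preprint, 2025.

[12] S. Aaronson and A. Ambainis, "Forrelation: a problem that optimally separates quantum from classical computing," *Proc. STOC*, 2015. See also S. Bravyi, D. Gosset, D. Grier and L. Schaeffer, "Classical algorithms for Forrelation," 2021, and N. Bansal and M. Sinha, "k-Forrelation optimally separates quantum and classical query complexity," *Proc. STOC*, 2021.

[13] P. Hayden, D. Leung, P. W. Shor and A. Winter, "Randomizing quantum states: constructions and applications," *Commun. Math. Phys.*, vol. 250, 2004.

[14] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[15] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, 2013.

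[16] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 2015.

[17] A. Bluhm and I. Nechita, "Joint measurability of quantum effects and the matrix diamond," *J. Math. Phys.*, vol. 59, 2018.

[18] F. Lust-Piquard and G. Pisier, "Non commutative Khintchine and Paley inequalities," *Ark. Mat.*, vol. 29, 1991.

[19] J. Tyson, "Two-sided estimates of minimum-error distinguishability of mixed quantum states via generalized Holevo–Curlander bounds," *J. Math. Phys.*, vol. 50, 2009.

[20] W. Matthews, S. Wehner and A. Winter, "Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding," *Commun. Math. Phys.*, vol. 291, 2009.

[21] H. P. Yuen, R. S. Kennedy and M. Lax, "Optimum testing of multiple hypotheses in quantum detection theory," *IEEE Trans. Inf. Theory*, vol. 21, 1975.
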